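\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cons}{\mathsf{cons}}
\newcommand{\br}{\mathsf{br}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Dbl}{\mathit{Dbl}}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\Diag}{\mathit{Diag}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\List}{\mathit{List}}
\newcommand{\err}{\mathit{err}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\idx}{\mathrm{idx}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
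\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\row}[3]{\langle #1;\,#2,\,#3\rangle}
\newcommand{\num}[1]{\underline{#1}}

\title{Regularity of Order-2 Recursion Schemes\\ is Skolem-hard and Ackermann-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity problem asks whether the tree generated by a deterministic higher-order recursion scheme (HoRS) has finitely many distinct subtrees. Equivalently, it asks whether a single constraint of the first-order theory of trees defines that tree. The problem has elementary complexity at order 1, and it is decidable for safe order-2 schemes that generate words. We show that for safe order-2 schemes that generate binary trees it is at least as hard as the Skolem problem for linear recurrence sequences. We also show, unconditionally, that it is Ackermann-hard, and that a regular tree generated by such a scheme can have Ackermannian many subtrees. A tree is regular just if every branch enters a regular subtree. We prove that this property becomes undecidable at order 2 when one branch is exempted, or when a null set of branches is. All these results follow from one polynomial-time encoding of affine programs with disequality guards. Decidability of order-2 regularity itself remains open.
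\end{abstract}

\section{Introduction}

Jochems~\cite{Jochems} has encoded \emph{higher-order recursion schemes} (HoRS) into coinductive higher-order constrained Horn clauses over Maher's theory of trees~\cite{Maher}. In the greatest model of his logic program, a predicate $R_S$ holds of the generated tree and of nothing else. The aim was to decide HoRS equivalence with a Horn solver. Xiao and Sun~\cite{XiaoSun} have since proved that equivalence is undecidable at order four, which moves attention to the low orders. Order 2 is the first at which functions are passed as arguments.

The encoding raises a question that concerns just one scheme. Horn solvers typically look for solutions that can be written in the background theory, and coinductive resolution with loop detection returns answers that are finite cyclic terms~\cite{Gupta}. When does $R_S$ have a solution of this kind? It has one exactly when the generated tree is \emph{regular}, that is, has finitely many distinct subtrees (Proposition~\ref{prop:maher}). So we arrive at the \emph{HoRS regularity problem}: does a given higher-order program behave like some finite-state program?

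There are good reasons to expect an algorithm at order 2. At order 1, where schemes correspond to deterministic pushdown automata~\cite{Courcelle}, Stearns~\cite{Stearns} and Valiant~\cite{Valiant} gave elementary ones. The infinite words generated by safe order-2 schemes are the morphic words~\cite{BraudCarayol}, whose ultimate periodicity was proved decidable by Durand~\cite{Durand} and Mitrofanov~\cite{Mitrofanov}. At every order, equality with a \emph{given} regular tree is decidable~\cite{Ong}, so only a bound on the number of subtrees is missing.

We show that the passage from these cases to order-2 trees meets two serious obstacles. No primitive recursive bound exists. Moreover, any computable bound would decide the \emph{Skolem problem}, which asks whether an integer linear recurrence sequence has a zero. To the best of our knowledge that problem is still open, even for recurrences of order five; see~\cite{OuaknineWorrell}.

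\begin{figure}[t]
\begin{align*}
\Zero\;e\;r &= r & \Rep\;e &= \cons\;e\;(\Rep\;e)\\
\Add\;m\;n\;e\;r &= m\;e\;(n\;e\;r) & \Row\;m\;x\;y\;t &= m\;(x\;t)\;(\Rep\;(y\;t))\\
\Dbl\;m\;e\;r &= m\;e\;(m\;e\;r) & \Ext\;m\;x\;y\;t &= x\;(\Diag\;\br\;(\Row\;m\;x\;y\;t))\\
\Diag\;m\;t &= m\;t\;t
\end{align*}
\caption{Auxiliary rules over the binary tree constructors $\cons$ and $\br$. The parameters $e,r,t$ have sort $\iota$; $x,y$ have sort $\iota\to\iota$; and $m,n$ have sort $\iota\to\iota\to\iota$.}
\label{fig:aux}
\end{figure}

As an example, let the numeral $\num N$ be the function that prepends $N$ copies of an entry to a list. Extend Figure~\ref{fig:aux} by
\begin{align*}
S &= F\;(\Diag\;\cons)\;(\Diag\;\br)\;\num N\;\Zero,\\
F\;x\;y\;m\;n &= \Diag\;\br\;\bigl(\Row\;\cons\;x\;y\;(F\;(\Ext\;m\;x\;y)\;(\Ext\;n\;x\;y)\;m\;(\Add\;\num 2\;n))\bigr).
\end{align*}
The parameter $m$ stays at $N$, while $n$ runs through $0,2,4,\dots$. No rule compares the two. Nevertheless, the generated tree is regular if and only if $N$ is even.

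The reason is as follows. Each call builds two infinite lists, which switch from entry $x\,t$ to entry $y\,t$ at positions $m$ and $n$, respectively. These lists agree just if $x\,t=y\,t$ or $m=n$. Hence the functions $x$ and $y$ become equal after the numerals first coincide, and then stay equal. Until that moment they differ ever further from the root, which forces ever more distinct subtrees. From that moment on, the numerals leave no trace in the output, and the remaining calls only repeat one fixed context.

\paragraph{Contributions.}
We encode every nondeterministic affine program with disequality guards, in polynomial time, into a deterministic safe order-2 HoRS whose tree is regular if and only if all runs of the program terminate (Theorem~\ref{thm:correct}). For safe order-2 HoRS over two binary constructors, this has the following consequences.
\begin{enumerate}
\item The Skolem problem reduces to regularity in polynomial time (Theorem~\ref{thm:skolem}).
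\item Regularity is Ackermann-hard, and schemes of size polynomial in $k$ generate regular trees with more than $\Ack(k)$ distinct subtrees (Theorem~\ref{thm:ack}).
\item It is undecidable whether every branch other than the rightmost enters a regular subtree, whether almost every branch does, and whether some branch does (Theorem~\ref{thm:undec}).
\end{enumerate}
The hardness results carry over to the languages of deterministic order-2 pushdown automata. We do not determine whether order-2 regularity is decidable.

\paragraph{Outline.}
Section~\ref{sec:prelim} introduces schemes, contexts and affine programs. Section~\ref{sec:encoding} gives the encoding and proves it correct. Section~\ref{sec:regularity} derives the lower bounds and states them for automata and Horn clauses. Section~\ref{sec:conclusion} discusses related work.

\section{Preliminaries}\label{sec:prelim}

\subsection{Higher-order recursion schemes}

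\emph{Sorts} are generated from the sort $\iota$ of trees by $\to$. The order of $\iota$ is $0$. For $k\ge1$, the order of $\sigma_1\to\dots\to\sigma_k\to\iota$ is one more than the largest order of a $\sigma_i$. A (deterministic) HoRS $\calG$ has a ranked alphabet of terminals, finitely many sorted nonterminals including $S:\iota$, and one rule $F\,x_1\dots x_k=t$ for each nonterminal $F$. Here $t:\iota$ is an applicative term over terminals, nonterminals and the parameters $x_i$. The order of $\calG$ is the largest order of a nonterminal.

A scheme is \emph{safe}~\cite{KNU} if every sort lists its arguments by non-increasing order, and no subterm in argument position contains a parameter of order lower than its own.

We use the usual least-fixpoint semantics, as in~\cite{Jochems}. The sort $\iota$ denotes the finite and infinite trees over the terminals and a constant $\bot$, and function sorts denote continuous functions. The generated tree $\sem\calG$ is the denotation $\sem S$. We only need the fact that the denotations satisfy the rules, read as equations.

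\subsection{Regular trees and contexts}

The \emph{index} $\idx(t)$ of a tree $t$ is the number of its distinct subtrees, $t$ included. The tree is \emph{regular} if its index is finite. Subtrees of regular trees are regular.

Fix $\Sigma=\{\cons,\br\}$, with both symbols binary. A $\Sigma$-tree is thus a map $\{1,2\}^*\to\Sigma$, and it has no $\bot$-labelled nodes. A \emph{branch} is an element of $\{1,2\}^\omega$, and we give the set of branches the fair-coin measure. A branch \emph{settles} in $t$ if the subtree of $t$ at one of its nodes is regular. The next lemma is standard; its second part is Moore's partition argument.

\begin{lemma}\label{lem:moore}
Let $t$ be a $\Sigma$-tree.
\begin{enumerate}[label=(\roman*)]
\item The tree $t$ is regular if and only if every branch settles in $t$.
\item If two distinct subtrees of $t$ agree at all nodes of depth less than $n$, then $\idx(t)>n$.
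\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $t$ is regular, every branch settles at the root. A non-regular tree has a non-regular child, and following such children gives a branch that does not settle.

(ii) For subtrees of $t$, write $s\sim_k s'$ if they agree at all depths less than $k$. Suppose ${\sim_k}={\sim_{k+1}}$. Then related trees have the same root label and related children, so $\sim_k$ is equality. By hypothesis, none of $\sim_0,\dots,\sim_n$ is equality. Each is therefore strictly refined by the next, and $\sim_n$ has more than $n$ classes.
\end{proof}

\paragraph{Contexts.}
Let $\Box$ be a new constant, the \emph{hole}. In this paper a \emph{context} is a regular tree over $\Sigma\cup\{\Box\}$ in which every subtree contains a hole. There may be infinitely many holes. We write $X[t]$ for the result of replacing all holes of $X$ by $t$, and identify $X$ with the function $t\mapsto X[t]$. Composition is written $XY:=X[Y]$. The least depth of a hole in $X$ is $\delta(X)$.

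\begin{lemma}\label{lem:contexts}
Let $X$ be a context.
\begin{enumerate}[label=(\roman*)]
\item The map $t\mapsto X[t]$ is injective. It takes regular trees to regular trees and contexts to contexts.
\item If $X\ne\Box$, there is a regular $\Sigma$-tree $U$ with $U=X[U]$.
\item A random branch reaches a hole of $X$ with probability $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The tree $t$ can be read off from $X[t]$ at the address of any hole. Every subtree of $X[t]$ is a subtree of $t$, or is $X'[t]$ for a subtree $X'$ of $X$. This gives the other two claims.

(ii) Since $\delta(X^n)\ge n$, the contexts $X^n$ converge to a $\Sigma$-tree $U$ with $U=X[U]$. The finite set of trees $X'[U]$, for $X'$ a subtree of $X$, contains $U$ and is closed under taking children.

(iii) By regularity, there is a $k$ such that every subtree of $X$ has a hole at depth at most $k$. The probability of meeting no hole within $jk$ steps is at most $(1-2^{-k})^j$.
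\end{proof}

\paragraph{Rows.}
Let $L$ be the context with $L=\cons\;\Box\;L$, so that $L[t]$ is the infinite list all of whose entries are $t$. For $n\in\N$, define
\[
\row0st:=L[t],\qquad \row{n+1}st:=\cons\;s\;\row nst .
\]
This is the list whose first $n$ entries are $s$ and whose other entries are $t$. If $X$ and $Y$ are contexts, so is $\row nXY$. Comparing entries, we obtain
\begin{equation}\label{eq:or}
\row nss=L[s],\qquad\qquad \row ast=\row bst\iff a=b\ \text{ or }\ s=t .
\end{equation}

\subsection{Guarded affine programs}

\begin{definition}[Guarded affine program]
A \emph{guarded affine program} $\calP$ consists of a finite set $Q$ of states, a dimension $d$, an initial configuration $(q_\varepsilon,v_\varepsilon)\in Q\times\Z^d$, and, for each $q\in Q$,
\begin{itemize}
\item an affine \emph{guard} $h_q:\Z^d\to\Z$, and
\item for each $i\in\{1,2\}$, a state $\nxt(q,i)$ and an affine \emph{update} $A_{q,i}:\Z^d\to\Z^d$.
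\end{itemize}
All coefficients are integers written in binary. A configuration $(q,v)$ is \emph{blocked} if $h_q(v)=0$.
\end{definition}

Every word $w\in\{1,2\}^*$ of choices determines a configuration $(q_w,v_w)$, by
\[
q_{wi}:=\nxt(q_w,i),\qquad v_{wi}:=A_{q_w,i}(v_w).
\]
We call $w$ \emph{live} if $(q_u,v_u)$ is unblocked for every proper prefix $u$ of $w$, and \emph{dead} otherwise. The live words are the executable runs. Note that $(q_w,v_w)$ is defined for dead words too.

The program \emph{terminates} if it has finitely many live words. By K\"onig's lemma, this holds just if every infinite word has a dead prefix. The \emph{termination probability} is the measure of the set of infinite words that have a dead prefix.

We describe programs by pseudocode made of affine assignments, jumps, finite nondeterministic choices and statements ``assume $h\ne0$''. An assume statement is a state with guard $h$, and all other states have the constant guard $1$. A deterministic step has two identical successors. A choice among several options is a chain of binary choices.

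\section{Encoding affine programs into order-2 HoRS}\label{sec:encoding}

Fix a guarded affine program $\calP$. We define a HoRS $\calG_\calP$ over $\Sigma$ that contains the rules of Figure~\ref{fig:aux}. Put $\kappa:=\iota\to\iota$ and $\nu:=\iota\to\iota\to\iota$. Both sorts have order 1.

\paragraph{Numerals.}
The numeral $\num n:\nu$ is the function given by
\[
\num0\;e\;r=r,\qquad \num{n+1}\;e\;r=\cons\;e\;(\num n\;e\;r).
\]
So $\Zero$ denotes $\num0$, the terminal $\cons$ denotes $\num1$, and $\Add$ and $\Dbl$ add and double numerals. A variable $z:\nu$ is multiplied by a constant $k$ by the term $M_k$, where $M_0:=\Zero$, $M_{2j}:=\Dbl\;M_j$ for $j\ge1$, and $M_{2j+1}:=\Add\;z\;(\Dbl\;M_j)$. The size of $M_k$ is linear in the bit length of $k$. Hence every affine form $g$ with coefficients in $\N$ is computed on numerals by a term $\lceil g\rceil:\nu$ of polynomial size. We extend this notation componentwise to tuples of forms.

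\paragraph{Integers.}
We represent $v\in\Z^d$ by any $z=(z^+,z^-)\in\N^{2d}$ with $v=z^+-z^-$. For an integer affine form $h$, separating the positive from the negative coefficients gives
\[
h(z^+-z^-)=h^+(z)-h^-(z),
\]
where $h^+$ and $h^-$ are affine forms with coefficients in $\N$. Doing this for each component of $A_{q,i}$ gives a tuple $\widehat A_{q,i}:=(A^+_{q,i},A^-_{q,i})$ of $2d$ such forms. It maps representatives of $v$ to representatives of $A_{q,i}(v)$. Let $z_\varepsilon$ consist of the positive and negative parts of $v_\varepsilon$.

\paragraph{Rules.}
For each state $q$ there is a nonterminal $F_q$, with parameters $x,y:\kappa$ and a tuple $\bar z$ of $2d$ parameters of sort $\nu$. The remaining rules are
\begin{align*}
S&=F_{q_\varepsilon}\;(\Diag\;\cons)\;(\Diag\;\br)\;\lceil z_\varepsilon\rceil,\\
F_q\;x\;y\;\bar z&=\br\;(\Row\;\cons\;x\;y\;N_{q,1})\;(\Row\;\cons\;x\;y\;N_{q,2}),
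\end{align*}
where $N_{q,i}$ abbreviates the term
\[
F_{\nxt(q,i)}\;(\Ext\;\lceil h_q^+\rceil\;x\;y)\;(\Ext\;\lceil h_q^-\rceil\;x\;y)\;\lceil\widehat A_{q,i}\rceil .
\]

Every parameter has sort $\iota$, $\kappa$ or $\nu$, so $\calG_\calP$ has order 2. Function parameters precede tree parameters, and no argument of function sort contains a tree parameter. So $\calG_\calP$ is safe. It is computable from $\calP$ in polynomial time.

\subsection{Correctness}

\begin{theorem}[Correctness]\label{thm:correct}
For every guarded affine program $\calP$, the tree $T=\sem{\calG_\calP}$ is a $\Sigma$-tree, and:
\begin{enumerate}[label=(\alph*)]
\item $T$ is regular if and only if $\calP$ terminates;
\item if $\calP$ has a live word of length $n$, then $\idx(T)>n$;
\item $T$ has a regular subtree if and only if $\calP$ has a dead word;
\item the measure of the set of branches that settle in $T$ is the termination probability of $\calP$.
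\end{enumerate}
\end{theorem}

The proof has four steps. We describe $T$ by a system of equations indexed by words of choices (``unfolding''). We show that the two context parameters are equal precisely after a dead word (``separation''). We then show that long live words force a large index (``growth''), and that a dead word yields a regular tree (``collapse'').

Define $z_{wi}:=\widehat A_{q_w,i}(z_w)$, so that $z_w$ represents $v_w$ for every $w$. Put $a_w:=h^+_{q_w}(z_w)$ and $b_w:=h^-_{q_w}(z_w)$. Then
\begin{equation}\label{eq:blocked}
a_w=b_w\iff (q_w,v_w)\text{ is blocked}.
\end{equation}
Define contexts $X_w$ and $Y_w$ by $X_\varepsilon:=\cons\;\Box\;\Box$, $Y_\varepsilon:=\br\;\Box\;\Box$, and, for $i\in\{1,2\}$,
\begin{equation}\label{eq:XY}
\begin{aligned}
X_{wi}&:=X_w\bigl[\,\br\;\row{a_w}{X_w}{Y_w}\;\row{a_w}{X_w}{Y_w}\,\bigr],\\
Y_{wi}&:=X_w\bigl[\,\br\;\row{b_w}{X_w}{Y_w}\;\row{b_w}{X_w}{Y_w}\,\bigr].
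\end{aligned}
\end{equation}
Both lines begin with $X_w$. By induction, $\delta(X_w)>|w|$. Finally, put
\[
E_w:=\row1{X_w}{Y_w},\qquad T_w:=\sem{F_{q_w}}\;X_w\;Y_w\;\num{z_w}.
\]

\begin{lemma}[Unfolding]\label{lem:unfold}
We have $T=T_\varepsilon$, every $T_u$ is a $\Sigma$-tree, and
\begin{equation}\label{eq:T}
T_u=\br\;E_u[T_{u1}]\;E_u[T_{u2}].
\end{equation}
For each $w$, the equations~\eqref{eq:T} for $u\in w\{1,2\}^*$ have only one solution.
\end{lemma}
\begin{proof}
The rule for $\Rep$ forces $\sem\Rep\,t=L[t]$. So for contexts $X,Y$ and $n\in\N$,
\[
\sem\Row\;\num n\;X\;Y=\row nXY,\qquad
\sem\Ext\;\num n\;X\;Y=X\bigl[\,\br\;\row nXY\;\row nXY\,\bigr].
\]
The rule for $S$ gives $T=T_\varepsilon$. When $x,y,\bar z$ take the values $X_u,Y_u,\num{z_u}$, the term $N_{q_u,i}$ denotes $T_{ui}$. As $\cons$ denotes $\num1$, the rule for $F_{q_u}$ gives~\eqref{eq:T}.

In~\eqref{eq:T}, the unknowns on the right occur only at positive depth. By induction on $k$, simultaneously for all $u$, any two solutions agree at depths less than $k$ and have only labels from $\Sigma$ there.
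\end{proof}

In particular, $T_u$ is a subtree of $T_w$ whenever $w$ is a prefix of $u$.

\begin{lemma}[Separation]\label{lem:sep}
If $w$ is live, then $X_w[t]\ne Y_w[t]$ for every tree $t$. If $w$ is dead, then $X_w=Y_w$.
\end{lemma}
\begin{proof}
We use induction on the word. The empty word is live, and $X_\varepsilon[t]$ and $Y_\varepsilon[t]$ have different root labels.

Suppose $wi$ is live. Then $w$ is live, so $X_w[t]\ne Y_w[t]$, and $a_w\ne b_w$ by~\eqref{eq:blocked}. By~\eqref{eq:or},
\[
\row{a_w}{X_w[t]}{Y_w[t]}\ne\row{b_w}{X_w[t]}{Y_w[t]}.
\]
Since $X_w$ is injective, \eqref{eq:XY} gives $X_{wi}[t]\ne Y_{wi}[t]$.

Suppose $wi$ is dead. Either $w$ is dead, and $X_w=Y_w$, or $(q_w,v_w)$ is blocked, and $a_w=b_w$. In both cases the rows in the two lines of~\eqref{eq:XY} are equal by~\eqref{eq:or}.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
If $w$ is a prefix of a live word of length $n$, then $\idx(T_w)>n$. Hence $T_w$ is not regular if $w$ has infinitely many live extensions.
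\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Otherwise write the live word as $u=u'i$. The trees $X_u[T_{u1}]$ and $Y_u[T_{u1}]$ are the first two entries of the list $E_u[T_{u1}]$. So they are subtrees of $T_u$, and hence of $T_w$. They are distinct by Lemma~\ref{lem:sep}. By~\eqref{eq:XY}, both have the form $X_{u'}[\,\cdot\,]$. As $\delta(X_{u'})\ge n$, they agree at all depths less than $n$. Now apply Lemma~\ref{lem:moore}(ii).
\end{proof}

The scheme keeps running after a dead word, and its arguments keep growing. The outer occurrence of $x$ in the rule for $\Ext$ turns this growth into repeated squaring of one context, which leaves its fixpoint unchanged.

\begin{lemma}[Collapse]\label{lem:collapse}
If $w$ is dead, then $T_w$ is regular.
\end{lemma}
\begin{proof}
Let $u$ range over $w\{1,2\}^*$. Each such $u$ is dead, so $X_u=Y_u$. By~\eqref{eq:or}, $\row n{X_u}{Y_u}=LX_u$ for all $n$. With $D:=\br\;L\;L$, the definitions become
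\[
E_u=LX_u,\qquad X_{ui}=X_u\,D\,X_u .
\]
Put $C_u:=DX_u$. Then $C_{ui}=C_uC_u$, so every $C_u$ is a power of $C_w$. By Lemma~\ref{lem:contexts}(ii), there is a regular tree $U$ with $U=C_w[U]$. For every $u$ we obtain
\[
\br\;E_u[U]\;E_u[U]=DX_u[U]=C_u[U]=U .
\]
So the constant family $U$ solves the equations~\eqref{eq:T} for $u\in w\{1,2\}^*$. By Lemma~\ref{lem:unfold}, $T_w=U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Lemma~\ref{lem:unfold} shows that $T$ is a $\Sigma$-tree. Part (b) is Lemma~\ref{lem:growth} for $w=\varepsilon$.

(a) If $\calP$ does not terminate, then $T$ is not regular by (b). If it terminates, there is an $n$ such that all words $w$ of length $n$ are dead. For these words, $T_w$ is regular by Lemma~\ref{lem:collapse}. By~\eqref{eq:T} and Lemma~\ref{lem:contexts}(i), $T_u$ is regular whenever $T_{u1}$ and $T_{u2}$ are. Downward induction on $|u|$ shows that $T_\varepsilon$ is regular.

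(c) A dead word gives a regular subtree by Lemma~\ref{lem:collapse}. Suppose that all words are live. Then no $T_w$ is regular, by Lemma~\ref{lem:growth}. It therefore suffices to show that the subtree at any node of any $T_u$ has some $T_w$ as a subtree. We use induction on the depth of the node, for all $u$ at once. If the node is the root in~\eqref{eq:T}, or belongs to one of the two copies of $E_u$, then its subtree contains $T_{u1}$ or $T_{u2}$, because every subtree of $E_u$ contains a hole. Otherwise it is a node of smaller depth in a copy of $T_{u1}$ or $T_{u2}$, and the induction hypothesis applies.

(d) At the root of a copy of $T_w$, a random branch makes a fair choice $i$, independently of its past. With probability $1$ it then reaches a hole of $E_w$, by Lemma~\ref{lem:contexts}(iii), and so the root of a copy of $T_{wi}$. Thus almost every branch determines an infinite word $\xi$, and $\xi$ has the fair-coin distribution. The branch visits a copy of $T_w$ for every prefix $w$ of $\xi$, at increasing depths. If $\xi$ has a dead prefix, the branch settles by Lemma~\ref{lem:collapse}. Otherwise none of these $T_w$ is regular, by Lemma~\ref{lem:growth}. Every subtree rooted on the branch contains one of them, so the branch does not settle.
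\end{proof}

\section{HoRS regularity problem}\label{sec:regularity}

Call a HoRS \emph{basic} if it is safe, has terminal alphabet $\Sigma$, uses only parameters of sorts $\iota$, $\kappa$ and $\nu$, and generates a tree without $\bot$. Basic schemes have order at most 2. All reductions in this section produce basic schemes, so the lower bounds apply to every class that contains them.

\subsection{The Skolem problem}

An instance of the Skolem problem consists of integers $\alpha_0,\dots,\alpha_{d-1}$ and $u_0,\dots,u_{d-1}$. These define a sequence by $u_{n+d}=\sum_{j<d}\alpha_ju_{n+j}$. The question is whether $u_n=0$ for some $n\in\N$.

\begin{theorem}[Skolem-hardness]\label{thm:skolem}
From an integer linear recurrence sequence one can compute, in polynomial time, a basic HoRS whose tree is regular if and only if the sequence has a zero.
\end{theorem}
\begin{proof}
Take a program with one state and initial vector $(u_0,\dots,u_{d-1})$. The guard is the first coordinate. Both updates are the linear map that advances the recurrence by one step. Then $v_w=(u_n,\dots,u_{n+d-1})$ for $n=|w|$, so the program terminates just if some $u_n$ is zero. Apply Theorem~\ref{thm:correct}(a).
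\end{proof}

Apart from $S$ and the fixed rules of Figure~\ref{fig:aux}, this scheme has a single rule, with $2d+2$ parameters. Twelve parameters thus cover the recurrences of order five.

\subsection{Ackermannian lower bounds}

Let $f_0(n):=n+1$, let $f_{i+1}(n):=f_i^{\,n+1}(n)$, where the exponent denotes iteration, and let $\Ack(k):=f_k(k)$. The class \textsc{Ackermann} consists of the problems decidable in time $\Ack(p(n))$ for some primitive recursive $p$. Hardness refers to primitive recursive many-one reductions, and a hard problem has no algorithm with primitive recursive running time~\cite{Schmitz}.

We use deterministic two-counter machines started with both counters $e_1,e_2$ at zero. An instruction either increments a counter and jumps, or halts, or is a test ``if $e_j=0$ go to $\ell'$, else decrement $e_j$ and go to $\ell''$''. Such machines simulate Turing machines with elementary overhead, and their halting problem is undecidable~\cite{Minsky}.

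A guard cannot check that a counter is zero. We let the program guess, add up the errors, and check the sum in a final loop. A timer makes sure that the guessing stops. The timer is the usual counter evaluation of the functions $f_i$, as in~\cite{Schnoebelen}.

For a machine $M$ and $k\ge0$, the program $\calP(M,k)$ has registers $e_1,e_2,\err$, initially zero, and timer registers $c_0,\dots,c_k,n$, with initial values in $\N$ to be chosen later. A \emph{tick} is the following code:
\begin{quote}
choose $i\in\{0,\dots,k\}$; \ assume $c_i\ne0$; \ $c_i:=c_i-1$;\\
if $i=0$ then $n:=n+1$, else $c_{i-1}:=c_{i-1}+n+1$.
\end{quote}
The value $i$ and the current instruction of $M$ are kept in the control state. The instructions are translated as follows.
\begin{itemize}
\item \emph{Increment of $e_j$.} Tick, set $e_j:=e_j+1$, and jump.
\item \emph{Test of $e_j$.} Tick, and choose one of two options. Either set $\err:=\err+e_j$ and go to $\ell'$; or assume $e_j\ne0$, set $e_j:=e_j-1$ and go to $\ell''$.
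\item \emph{Halt.} Repeat forever: $\err:=\err-1$; assume $\err\ne0$.
\end{itemize}

\begin{lemma}[Timed simulation]\label{lem:timer}
For any initial timer values in $\N$, there is a largest number $N$ of ticks that can be executed in sequence. The program $\calP(M,k)$ fails to terminate if and only if $M$ halts within $N$ steps. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $k=0$, then $N$ is the initial value of $c_0$;
\item if initially $c_k=1$, $n=k$ and $c_i=0$ for $i<k$, then $N\ge\Ack(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Along a live run, all registers are non-negative until the final loop is entered. Each tick decreases $(c_k,\dots,c_0)$ lexicographically. So there is no infinite sequence of ticks, and $N$ exists by K\"onig's lemma.

It follows that an infinite live run must enter the final loop. That loop blocks if it is entered with $\err>0$, and runs forever if it is entered with $\err=0$. We have $\err=0$ at that point just if the first option of a test was only ever taken with $e_j=0$. The second option can only be passed with $e_j>0$. So an infinite live run follows the true computation of $M$ until it halts, using one tick per step. Conversely, a halting computation of at most $N$ steps, paired with a longest sequence of ticks, gives an infinite live run.

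Claim (i) is clear. For (ii), always tick with the least $i$ such that $c_i\ne0$. By the definition of the functions $f_i$, this preserves the value
\[
f_k^{\,c_k}\bigl(\cdots f_1^{\,c_1}(f_0^{\,c_0}(n))\cdots\bigr),
\]
which is initially $\Ack(k)$. The sequence ends when all $c_i$ are zero, and then $n=\Ack(k)$. It contains $\Ack(k)-k$ ticks with $i=0$, and at least one tick for each of $i=1,\dots,k$.
\end{proof}

\begin{theorem}[Ackermann-hardness]\label{thm:ack}
Regularity of basic HoRS is \textsc{Ackermann}-hard. Moreover, there are basic HoRS $\calG_k$, of size polynomial in $k$, such that $\sem{\calG_k}$ is regular and $\idx(\sem{\calG_k})>\Ack(k)$.
\end{theorem}
\begin{proof}
Initialise the timer as in Lemma~\ref{lem:timer}(ii). Let $B$ be a problem in \textsc{Ackermann}. Given an input $s$, build a two-counter machine $M_s$ that runs the decision procedure for $B$ on $s$, halts if $s\notin B$, and loops if $s\in B$. If it halts, its running time is elementary in $\Ack(p(|s|))$, for a primitive recursive $p$ with $p(m)\ge m$. For $m\ge2$ we have $f_m(j)\ge2^j$ and $\Ack(m+1)\ge f_m^{\,m+1}(\Ack(m))$. So this running time is at most $\Ack(k)$ for $k=p(|s|)+c$, where the constant $c$ depends only on $B$.

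By Lemma~\ref{lem:timer}, $\calP(M_s,k)$ terminates just if $s\in B$. By Theorem~\ref{thm:correct}(a), this holds just if its encoding generates a regular tree. The reduction is primitive recursive.

For the second claim, fix a machine $M$ that increments a counter forever, and let $\calG_k$ encode $\calP(M,k)$. This program terminates and has a live word of length at least $\Ack(k)$. Apply Theorem~\ref{thm:correct}(a) and (b).
\end{proof}

\subsection{Undecidable relaxations}

By Lemma~\ref{lem:moore}(i), regularity says that every branch settles. Exempting a single branch already makes the question undecidable.

\begin{theorem}[Undecidability]\label{thm:undec}
For trees generated by basic HoRS:
\begin{enumerate}[label=(\roman*)]
\item it is undecidable whether every branch other than the rightmost one settles;
\item no algorithm separates the trees in which almost every branch settles from the trees that have no regular subtree.
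\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given a two-counter machine $M$, let $\calP_N$ be $\calP(M,0)$ started with $c_0=N$ and $n=0$. The schemes $\calG_{\calP_N}$ differ only in their start rules. Replace the start rule by
\begin{align*}
S&=\List\;\Zero\cdots\Zero,\\
\List\;\bar z&=\cons\;\bigl(F_{q_\varepsilon}\;(\Diag\;\cons)\;(\Diag\;\br)\;\bar z\bigr)\;(\List\;\bar z').
\end{align*}
Here $\bar z'$ is $\bar z$ with the parameter $z$ for the positive part of $c_0$ replaced by $\Add\;\cons\;z$. This is a basic scheme. It generates the infinite list whose entry number $N$ is $\sem{\calG_{\calP_N}}$.

The branches other than the rightmost are exactly those that enter an entry of the list. By Lemma~\ref{lem:moore}(i), they all settle just if all entries are regular. By Theorem~\ref{thm:correct}(a) and Lemma~\ref{lem:timer}(i), this holds just if $M$ does not halt.

(ii) Take an instance $(\alpha_j,\beta_j)_{1\le j\le m}$ of Post's correspondence problem over the digits $\{1,2\}$. Let $[\alpha]$ be the value of $\alpha$ in base 3. This value determines $\alpha$, as no digit is zero. Consider the program that starts with $r=s=0$ and repeats the following forever:
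\begin{quote}
either do nothing, or set $r:=0$ and $s:=0$;\\
choose $j$; \ $r:=3^{|\alpha_j|}r+[\alpha_j]$; \ $s:=3^{|\beta_j|}s+[\beta_j]$;\\
assume $r-s\ne0$.
\end{quote}
The guard fails just if the indices chosen since the last reset, or since the start, form a solution. If there is no solution, all words are live, and the encoded tree has no regular subtree by Theorem~\ref{thm:correct}(c).

If there is a solution, then from every configuration a word of bounded length leads to a blocked one: finish the current iteration, reset, and enter the solution. So the termination probability is $1$, and almost every branch settles by Theorem~\ref{thm:correct}(d).
\end{proof}

\subsection{Pushdown automata and Horn clauses}

\begin{corollary}
The Skolem problem reduces to the question of whether a deterministic order-2 pushdown automaton, with $\varepsilon$-moves, accepts a regular language of finite words. This question is also \textsc{Ackermann}-hard.
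\end{corollary}
\begin{proof}
Knapik, Niwi\'nski and Urzyczyn~\cite{KNU} translate a safe order-2 scheme into a deterministic order-2 pushdown automaton that generates the same tree $T$. The translation is a direct syntactic construction, and in particular primitive recursive. Whenever that automaton emits a node, let it pass through an accepting state if the label is $\br$, and then read a letter of $\{1,2\}$ to select a child. For a basic scheme, the resulting word automaton accepts $\{u\in\{1,2\}^*\mid T(u)=\br\}$. The left quotients of this language correspond bijectively to the subtrees of $T$. So the language is regular just if $T$ is, and Theorems~\ref{thm:skolem} and~\ref{thm:ack} apply.
\end{proof}

We return to the Horn clauses of the introduction. For a scheme $\calG$ with a $\bot$-free tree, the predicate $R_S$ denotes $\{\sem\calG\}$ in the greatest model of Jochems's encoding~\cite[Section~3.1]{Jochems}. Maher~\cite{Maher} proved that the algebra of all finite and infinite trees over a finite alphabet satisfies the same first-order sentences as its subalgebra of regular trees. The following consequence is folklore.

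\begin{proposition}\label{prop:maher}
A singleton $\{T\}$ is first-order definable, without parameters, in the algebra of all trees if and only if $T$ is regular.
\end{proposition}
\begin{proof}
A regular tree $t$ is defined in both algebras by an existential formula $\psi_t(r)$, with one variable and one equation for each subtree. Conversely, suppose $\varphi(r)$ defines $\{T\}$. Then $\exists r.\,\varphi(r)$ holds among the regular trees, with some witness $t$. The sentence $\exists r.\,\varphi(r)\wedge\psi_t(r)$ holds there too, and hence among all trees. So $T=t$.
\end{proof}

Deciding whether $R_S$ can be replaced by a constraint of the background theory is therefore Skolem-hard and \textsc{Ackermann}-hard, already for the encodings of basic schemes.

\section{Conclusion and related work}\label{sec:conclusion}

\paragraph{Regularity problem.}
The tests of Stearns~\cite{Stearns} and Valiant~\cite{Valiant} rest on an elementary bound for the size of a finite automaton equivalent to a given deterministic pushdown automaton. Theorem~\ref{thm:ack} shows that not even a primitive recursive bound survives one order higher. Order 1 stays elementary under nondeterminism: G\"oller and Parys~\cite{GollerParys} show that weak bisimulation finiteness of pushdown systems with deterministic $\varepsilon$-transitions is 2-\textsc{ExpTime}-complete. Broadbent and G\"oller~\cite{BroadbentGoller} prove that bisimilarity is undecidable at order 2. Their construction depends on nondeterministic transitions, which schemes do not have.

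For safe order-2 schemes that generate words, regularity is decidable~\cite{BraudCarayol,Durand,Mitrofanov}. Our encoding uses branching in~\eqref{eq:or}, where a position in an infinite list is visible only if the entries on its two sides differ.

\paragraph{Guards and equivalence.}
Programs with disequality guards were studied by M\"uller-Olm and Seidl~\cite{MullerOlmSeidl}. The idea of running a program past its failed guards, while a product of the guard values records the failure, appears in lower bounds for polynomial automata~\cite{Benedikt}, for polynomial registers with substitution~\cite{Boiret}, and for polynomial invariants~\cite{Hrushovski}. Xiao and Sun~\cite{XiaoSun} implement such a product with Church numerals in their order-4 proof for HoRS equivalence.

Lemma~\ref{lem:sep} is a counterpart of this idea in which nested lists replace multiplication, so that parameters of order 1 suffice. Regularity needs a further step. For equivalence, it is enough that invalid runs give equal outputs on both sides. Here, the infinitely many continuations of an invalid run must together produce only finitely many subtrees. This is what Lemma~\ref{lem:collapse} achieves.

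\paragraph{Decidability at order 2.}
Regularity is semi-decidable, since one can enumerate the regular trees and model check the scheme against each~\cite{Ong}. Whether it is decidable at order 2 remains open. By Theorem~\ref{thm:correct}, a positive answer would decide termination of all guarded affine programs, and the Skolem problem with it. For a negative answer, it would suffice to prove that this termination problem is undecidable. We also do not know whether our lower bounds hold when every function parameter has sort $\iota\to\iota$.

\end{document}
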